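# Robust Learning of Bayesian Networks on an Untrusted Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate the conditional probability table of a given directed acyclic graph when an $\epsilon$-fraction of the samples is adversarial and the clean distribution is *arbitrary*. Known robust learners need the graph to be essentially correct at all nodes at once. We give a polynomial-time algorithm that charges each table entry only for its own violation of conditional independence, plus a remainder whose $\ell_2$ norm over the whole table is $O(\epsilon\sqrt{\log(1/\epsilon)})$. The correctly specified part of a network is therefore learned with dimension-independent error, however many other nodes lack parents, and without knowing which ones do. The leading constant is optimal, and no estimator that only discards or reweights samples has such a guarantee. Our algorithm instead forecasts every observed bit and returns trimmed means of its own forecasts.

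## 1 Introduction

A Bayesian network describes a high-dimensional distribution through local mechanisms, one per variable. This locality makes estimation forgiving. Suppose that the person who drew the graph overlooked some edges or a hidden common cause. The empirical conditional probabilities still recover every mechanism whose parents were listed correctly.

Outliers appear to destroy this property. They can move the empirical table by about $\epsilon\sqrt d$ in dimension $d$. Cheng, Diakonikolas, Kane and Stewart [CDKS18] removed the dependence on $d$ using a global fact: under a correct graph, the residuals of different table entries are uncorrelated. Their algorithm blames any large correlation on outliers and deletes the samples responsible.

Under an incorrect graph, the clean samples create such correlations too. One missing edge can put the clean distribution at constant distance from every network on the graph. The guarantee is then lost at all nodes, including the correct ones. This leads to the following question.

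**Question 1 (Local Robustness).** *Can an efficient learner pay a dimension-independent price for outliers, while paying for each mistake in the graph only at the node where it was made?*

We answer this affirmatively, for every distribution on $\{0,1\}^d$.

### 1.1 Formal Setting and Our Results

We consider two adversaries. The first is that of [CDKS18].

**Definition 1 ($\epsilon$-Corrupted Samples).** The learner chooses $N$, and clean samples $Y^1,\dots,Y^N$ are drawn independently from $P$. An adversary who knows $P$ replaces at most $\epsilon N$ of them, and the learner receives the resulting sequence. An *adaptive* adversary sees all clean samples first. A *sequential* adversary must settle the $s$-th sample having seen only $Y^1,\dots,Y^s$.

The sequential model covers Huber and total variation contamination. If $d_{TV}(D,P)\le\epsilon/2$, then by coupling, independent samples from $D$ are sequentially $\epsilon$-corrupted except with probability $e^{-\epsilon N/6}$.

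**Tables and Defects.** Let $G$ be a graph on $[d]$ whose edges go from smaller to larger labels. An *entry* is a pair $k=(i,a)$ with $a\in\{0,1\}^{\mathrm{Parents}(i)}$. We write $\Pi_k$ for the event that the parents of $i$ take the values $a$, and $m$ for the number of entries.

**Definition 2 (Table and Defect).** Let $Y\sim P$, where $P$ is any distribution on $\{0,1\}^d$. For $k=(i,a)$, put $\pi_k=\Pr[\Pi_k]$ and $p_k=\Pr[Y_i=1\mid\Pi_k]$, with $p_k=1/2$ if $\pi_k=0$. The *defect* of $k$ is
$$b_k=\max_A\big|\Pr[A\text{ and }Y_i=1]-p_k\Pr[A]\big|,$$
where $A$ ranges over the events contained in $\Pi_k$ that are determined by $Y_1,\dots,Y_{i-1}$. The entry is *sound* if $b_k=0$.

All entries are sound exactly when $P$ is a Bayesian network on $G$. More generally, suppose that $P$ comes from some other network, possibly with hidden variables, in which no observed node has an earlier observed node as a descendant. Then every node whose true parents are among its parents in $G$ has sound entries. The other nodes may depend on their predecessors in any way.

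**Our Results.** The main theorem makes no assumption about $P$.

**Theorem 3 (Main).** *Fix $0<\epsilon,\tau<1/2$ and $0<\xi\le1$, and let $P$ be any distribution on $\{0,1\}^d$. There is an algorithm that takes $G,\epsilon,\tau$ and either*

*(a) $N=\widetilde O(m\log(1/\tau)/\epsilon^2)$ sequentially $\epsilon$-corrupted samples, or*

*(b) $N=\widetilde O(md\log(1/\tau)/\epsilon^4)$ adaptively $\epsilon$-corrupted samples,*

*runs in time $\mathrm{poly}(N)$, and outputs $q\in[0,1]^m$. With probability at least $1-\tau$, there is a vector $\delta\ge0$ such that*
$$(\pi_k-14\epsilon)\,|q_k-p_k|\le(1+\xi)\,b_k+\delta_k\quad\text{for all }k,\qquad \|\delta\|_2=O\big(\epsilon\sqrt{\log(1/\epsilon)}/\xi\big).$$

The bound on $\delta$ depends on neither the number nor the size of the defects. The theorem remains informative when no entry is exactly sound and $P$ is at distance $1-o(1)$ from every network on $G$. On the sound entries it yields a total variation guarantee.

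**Corollary 4.** *Let $\mathcal K$ be any set of sound entries with $\pi_k\ge\alpha\ge28\epsilon$ and $p_k\in[c,1-c]$. Let $Q$ be generated node by node as $P$ is, except that each entry $k\in\mathcal K$ uses $q_k$ clipped to $[c,1-c]$. With probability at least $1-\tau$,*
$$d_{TV}(P,Q)=O\big(\epsilon\sqrt{\log(1/\epsilon)/(\alpha c)}\big).$$

When $\mathcal K$ is the whole table, this is the error bound of [CDKS18], with $\sqrt{\alpha c}$ in place of $\alpha c$ (compare [CL21]). When $\mathcal K$ consists of all entries of a set of nodes closed under taking parents, $q$ describes the joint law of those nodes to this accuracy.

Neither term in Theorem 3 can be substantially improved. For the remainder, the evidence already comes from product distributions.

**Fact 5 ([DKS22, Theorem 1.2]).** *A statistical query algorithm that learns the mean of a binary product distribution to $\ell_2$ error $o(\epsilon\sqrt{\log(1/\epsilon)})$, under total variation contamination $\epsilon$, needs $2^{d^{\Omega(1)}}$ queries or a query of tolerance $d^{-\omega(1)}$.*

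For the defect term, no constant below one can replace $1+\xi$ when $\epsilon$ is small, even with unlimited samples and time (Proposition 14). We also show that the usual form of a robust estimator must be given up: every weighted average of the samples can have error $\Omega(\epsilon^{3/2}\sqrt{d/\log N})$ on the sound entries (Theorem 15).

The sample size in (a) equals that of [CDKS18] up to logarithmic factors, and is near-optimal for the empty graph. The sample size in (b), which concerns their stronger adversary, exceeds theirs by a factor $\widetilde O(d/\epsilon^2)$.

**Related Work.** Efficient robust estimation in high dimensions began with [DKK+16, LRV16]. For Bayesian networks, Cheng and Lin [CL21] reduced the running time of [CDKS18] to nearly linear. Near-optimal error for unbalanced product distributions was obtained in [ADKL25]. All of these results need the entire clean distribution to be close to the model or to obey moment bounds.

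Missing or corrupted coordinates within samples are treated in [HR21, LPRT21]. The survey [M+26, §3.4.2] names simultaneous contamination of rows and columns as a challenge. In the setting of Theorem 3, the best guarantee we know of in the literature is the remainder $O(\epsilon\sqrt d)$ of the empirical table.

The closest idea is due to Kane, Diakonikolas, Xiao and Liu [KDXL24], in work on online estimation of product distributions. They group the samples by their whole prefix and take a median of the group means, which uses exponentially many samples. Our forecasts act as an efficient substitute for those group means.

Several of our tools are borrowed:

- The martingale view of the residuals comes from [CDKS18].
- The root-finding step is defensive forecasting [VTS05, KF04], and the property it enforces is a form of multicalibration [HKRR18, GJN+22].
- Matrix multiplicative weights [AK07] have been used in robust statistics to score outliers [DHL19].
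- Subsampling as a defense against adaptive adversaries was studied in [BLMT22].

### 1.2 Overview of Algorithmic Techniques

The algorithm reads each sample in the order of the nodes and issues a forecast $g_i$ before seeing $x_i$. It arranges for the residuals $x_i-g_i$ to be nearly uncorrelated, in a one-sided spectral sense, even after multiplication by threshold functions of the forecasts. This can be done on *every* sequence of samples. So the algorithm never has to decide whether a correlation comes from an outlier or from a missing edge.

For the analysis, imagine a gambler who knows $p$ and bets against the forecast whenever it exceeds the relevant $p_k$. Each stake depends only on earlier coordinates. Against the true conditional probabilities, her winnings on a clean sample therefore form a martingale with Gaussian tails, whether or not the graph is right. Against our forecasts, she also collects the amounts by which they overshoot $p$, less the defects of the entries she bets on.

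The spectral bound limits this gain. We express it through a quadratic statistic that is bounded below on every point, so that outliers can hide only a dimension-independent amount. It follows that the overshoot is small outside an $O(\epsilon)$-fraction of the samples. The exceptional samples depend on the bet and may cover the whole data set as the bet varies. Trimming each entry's forecasts separately handles all these exceptional sets at once.

**Organization.** Section 2 defines the bets. Section 3 presents the algorithm and proves Theorem 3 from three ingredients. Section 4 states the lower bounds, and Section 5 lists open problems. The appendices contain all remaining proofs.

## 2 Technical Preliminaries

We first rewrite the defect as an expectation. We then represent threshold functions by short vectors, and finally define the statistics used in the analysis. Proofs are in Appendix A.

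Write $z_+=\max(z,0)$, applied coordinatewise to vectors. Let $k(i,x)$ be the entry of node $i$ selected by $x$. Put $\rho_i(x)=\Pr[Y_i=1\mid Y_{<i}=x_{<i}]$, with value $1/2$ on histories of probability zero.

**Lemma 6.** *For $\sigma\in\{\pm1\}$ and $k=(i,a)$, let $\beta^\sigma_k(x)=\mathbf 1[x\in\Pi_k]\,(\sigma(\rho_i(x)-p_k))_+$. Then $\mathbb E_P[\beta^\sigma_k]=b_k$.*

Let $H$ be the least integer with $J:=2^{H-1}-1\ge\sqrt d/\epsilon$. The *ramp* $\phi_k^\sigma:[0,1]\to[0,1]$ equals $\mathbf 1[\sigma(t-p_k)\ge0]$ on the grid $\{0,1/J,\dots,1\}$ and is linear between grid points. It is $1$ when $\sigma(t-p_k)\ge1/J$, and $0$ when $\sigma(t-p_k)\le-1/J$.

**Lemma 7.** *There is an explicit continuous map $\psi:[0,1]\to\mathbb R^{2J+1}$, independent of $P$ and linear between grid points, with $\|\psi(t)\|_2\le1$. Every ramp can be written as $\phi_k^\sigma(t)=u_k^\sigma\cdot\psi(t)$ with $\|u_k^\sigma\|_2\le H$.*

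**Lemma 8.** *There is a set $\mathcal V$ of at most $10^m$ nonnegative unit vectors such that $\max_{v\in\mathcal V}v\cdot y\ge\|y_+\|_2/2$ for every $y\in\mathbb R^m$ with $y_+\ne0$.*

The following parameters appear only in the analysis:
$$\zeta=\xi/3,\qquad L=\sqrt{\ln(2/\epsilon)}>1,\qquad \lambda=(L+1)/\zeta\ge6.$$

A *forecaster* is a map $g:\{0,1\}^d\to[0,1]^d$ in which $g_i(x)$ depends only on $x_{<i}$. A *bet* is a pair $(\sigma,v)\in\{\pm1\}\times\mathcal V$. Given both, the *stake* at node $i$ is
$$w_i(x)=v_k\,\phi_k^\sigma(g_i(x)),\qquad k=k(i,x).$$
It is nonnegative and depends only on $x_{<i}$. Distinct nodes have distinct entries, so $\sum_iw_i^2\le1$. Define the following functions of $x$:
$$R=\sigma\sum_iw_i(x_i-g_i),\qquad U=\sum_iw_i^2(x_i-g_i)^2,\qquad \Phi=R^2-2\lambda R-U,$$
$$M=\sigma\sum_iw_i(x_i-\rho_i),\qquad V=\sum_iw_i^2(x_i-\rho_i)^2,\qquad \Psi=M^2-2\lambda M-V.$$
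The algorithm will control $\Phi$, while martingale concentration controls $\Psi$.

**Lemma 9.** *For every forecaster and bet, the functions*
$$h_1=\mathbf 1[|M|>L],\qquad h_2=\frac{\Psi}{3\lambda^2}\,\mathbf 1[|M|\le L]$$
*take values in $[-1,1]$ and satisfy $|\mathbb E_Ph_1|\le\epsilon$ and $|\mathbb E_Ph_2|\le\epsilon$.*

## 3 Robust Learning Algorithm

For a sufficiently large absolute constant $C$, set
$$K=1+m(2J+1),\quad \gamma=\frac{\epsilon}{4H^2},\quad \eta=\frac{\gamma}{2(d+2)},\quad n=\Big\lceil\frac{Cm\ln(K/\tau)}{\gamma^2}\Big\rceil,\quad T=\lfloor5\epsilon n\rfloor.$$

The algorithm processes a stream $X^1,\dots,X^n$. In case (a), we take $N=n$ and the stream is the input. In case (b), we take $N=\lceil4dn/\epsilon^2\rceil$ and draw the stream from the input uniformly with replacement.

From now on, $Y^s$ denotes the value of $X^s$ before corruption. In round $s$ the algorithm uses a forecaster $g^s$ that is a deterministic function of $X^1,\dots,X^{s-1}$. A superscript $s$ on a function from Section 2 refers to this forecaster.

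### 3.1 Main Technical Lemmas and Proof of Theorem 3

Call a run *good* if the following conditions hold.

- **(G1)** At most $2\epsilon n$ rounds have $X^s\ne Y^s$.
- **(G2)** For every bet, $\frac1n\sum_sh_1^s(Y^s)\le3\epsilon$ and $\frac1n\sum_sh_2^s(Y^s)\ge-3\epsilon$.
- **(G3)** For every $k$, $\frac1n\sum_s\mathbf 1[Y^s\in\Pi_k]\ge\pi_k-2\epsilon$.
- **(G4)** For both signs, $\|\frac1n\sum_s\beta^\sigma(Y^s)-b\|_2\le2\epsilon$.

**Lemma 10.** *In both cases of Theorem 3, the run is good with probability at least $1-\tau$.*

The rest of the analysis is deterministic.

**Proposition 11 (Calibration).** *Algorithm 1 runs in time $\mathrm{poly}(n)$. For every stream and every bet,*
$$\frac1n\sum_s\Phi^s(X^s)\le\epsilon\lambda^2.\tag{1}$$

Let $n_k$ be the number of rounds with $X^s\in\Pi_k$, and put $\omega_k=(n_k-2T)_+/n$.

**Proposition 12 (Trimming).** *Suppose that the run is good and (1) holds for every bet. Let $q$ be the output of Algorithm 1, and put*
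$$y^\sigma_k=\omega_k\,\sigma(q_k-p_k)-(1+\xi)b_k.$$
*Then $\|y_+^\sigma\|_2\le42\epsilon\lambda$ for both signs $\sigma$.*

**Proof of Theorem 3.** By Lemma 10 we may assume that the run is good, so Propositions 11 and 12 apply. Conditions (G1) and (G3) give $n_k\ge(\pi_k-4\epsilon)n$, and hence $\omega_k\ge\pi_k-14\epsilon$. Set $\delta_k=\max_\sigma(y_k^\sigma)_+$. Then
$$(\pi_k-14\epsilon)|q_k-p_k|\le\omega_k|q_k-p_k|\le(1+\xi)b_k+\delta_k,$$
and $\|\delta\|_2\le42\sqrt2\,\epsilon\lambda=O(\epsilon\sqrt{\log(1/\epsilon)}/\xi)$. The sample bounds follow from $H=O(\log(d/\epsilon))$. ∎

**Proof of Corollary 4.** Take $\xi=1$. For $k\in\mathcal K$, Theorem 3 gives $\pi_k|q_k-p_k|\le2\delta_k$, and clipping preserves this. By Lemma 6, soundness means that $\rho_i=p_k$ almost surely on $\Pi_k$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ for Bernoulli variables give
$$\mathrm{KL}(P\|Q)\le\sum_{k\in\mathcal K}\frac{\pi_k(p_k-q_k)^2}{c(1-c)}\le\frac{8\|\delta\|_2^2}{\alpha c}.$$
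Pinsker's inequality completes the proof. ∎

### 3.2 Algorithm `Forecast-And-Trim`

We view $\mathbb R^K$ as one coordinate $\mathbf e_0$ together with $m$ blocks of dimension $2J+1$. The vector $\mathbf e_k\otimes z$ equals $z$ in block $k$ and is zero elsewhere.

> **Algorithm 1** `Forecast-And-Trim`
>
> **Input:** $G$, $\epsilon$, and the stream $X^1,\dots,X^n$. **Output:** a table $q$.
>
> 1. For $s=1,\dots,n$:
>    - (i) Set $W_s=\exp(\eta\sum_{s'<s}Z_{s'})\big/\operatorname{tr}\exp(\eta\sum_{s'<s}Z_{s'})$ and $r_0=\mathbf e_0$.
>    - (ii) For $i=1,\dots,d$, with $k=k(i,X^s)$:
>      - Let $f_i(t)=(r_0+\dots+r_{i-1})^\top W_s\,(\mathbf e_k\otimes\psi(t))$.
>      - If $f_i(1)\ge0$, set $g_i=1$. Otherwise, if $f_i(0)\le0$, set $g_i=0$. Otherwise let $g_i$ be the smallest root of $f_i$.
>      - Append $g_i$ to the list of entry $k$, and set $r_i=(X_i^s-g_i)\,\mathbf e_k\otimes\psi(g_i)$.
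>    - (iii) Set $Z_s=\sum_{0\le i,j\le d,\ i\ne j}r_ir_j^\top$.
> 2. For each entry $k$, delete the $T$ largest and $T$ smallest values from its list, and let $q_k$ be the mean of the rest. If $n_k\le2T$, set $q_k=1/2$.

Step 1(ii) can be run on any $x$ in place of $X^s$. This defines the forecaster $g^s$.

**The Forecasting Step.** The choice of $g_i$ makes $f_i(g_i)(x_i-g_i)\le0$ for both values of $x_i$. Summing over $i$ gives $\langle W_s,Z_s\rangle\le0$. The multiplicative weights argument then bounds the top eigenvalue of $\sum_sZ_s$. Each $\Phi^s(X^s)$ is a quadratic form in $Z_s$, which yields Proposition 11.

**The Trimming Step.** Let $\ell(z)=z-\zeta|z|$. The next lemma relates $\Phi$ to the errors of the forecasts. We use its first part on corrupted or atypical samples, and its second part on all others.

**Lemma 13.** *For every forecaster, bet and point $x$, we have $\Phi\ge-2\lambda^2$. If $|M|\le L$, then also*
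$$\Phi\ge\Psi+2\lambda\sum_iw_i\,\ell\big(\sigma(g_i-\rho_i)\big).$$

Appendix B proves Lemmas 10 and 13 and both propositions.

## 4 Lower Bounds

Both bounds hold for the empty graph, where $\pi_k=1$ and $p$ is the mean of $P$. In both, the input consists of independent samples from a distribution $D$ with $d_{TV}(D,P)\le\epsilon<1/2$. Proofs are in Appendix C.

The first shows that a dimension-independent remainder requires paying the defect in full.

**Proposition 14.** *Let $0\le\kappa<1$. For every estimator and sample size, there are $D$ and $P$ for which the following holds with probability at least $1/2$. Every $\delta\ge0$ that satisfies $|q_k-p_k|\le\kappa b_k+\delta_k$ for all $k$ has*
$$\|\delta\|_2\ge(1-\kappa)\,\epsilon\sqrt{d-1}/4.$$

The second applies to every method that filters or reweights whole samples and then reports the empirical table. This includes the algorithm of [CDKS18].

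**Theorem 15.** *Let $N\ge2$ and $B=2\lceil16\ln N/\epsilon\rceil$. Let $d\ge C'B/\epsilon^2$ be a multiple of $B$, where $C'$ is a sufficiently large constant. For every estimator whose output lies in the convex hull of its $N$ samples, there are $D$ and $P$ such that, with probability at least $1/3$,*
$$\sum_{k\text{ sound}}(q_k-p_k)^2=\Omega(\epsilon^3d/\log N).$$

## 5 Conclusions and Future Directions

We have shown that dimension-independent robustness to outliers does not require a correct graph. The cost of each modeling mistake can be confined, in polynomial time, to the entry where it occurs.

Two quantitative questions remain. We do not know whether $\widetilde O(m/\epsilon^2)$ samples suffice against the adaptive adversary. Our algorithm also computes a matrix exponential in every round, and it is open whether the nearly linear running time of [CL21] can be reached. It would be interesting as well to find an analogue for undirected models, which have no order in which to forecast.

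## A Omitted Proofs from Section 2

**Proof of Lemma 6.** For $A$ as in Definition 2, the quantity inside the absolute value is $\mathbb E[\mathbf 1_A(\rho_i-p_k)]$. Its maximum over $A$ is $\mathbb E\beta_k^{+1}$, and its minimum is $-\mathbb E\beta_k^{-1}$. These two expectations are equal because $\mathbb E[\mathbf 1_{\Pi_k}(\rho_i-p_k)]=0$. ∎

**Proof of Lemma 7.** The $2^{H-1}$ grid points form $2J+1$ dyadic intervals on $H$ levels. For a grid point $t$ and a dyadic interval $I$, set $\psi(t)_I=\mathbf 1[t\in I]/\sqrt H$. This is a unit vector, and linear interpolation keeps the norm at most one.

On the grid, a ramp is the indicator of a prefix or a suffix, which is a disjoint union of at most $H$ dyadic intervals. Let $u_k^\sigma$ be $\sqrt H$ on those intervals and zero on the others, so that $\|u_k^\sigma\|_2\le H$. The claimed identity holds on the grid, and therefore everywhere by linearity. ∎

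**Proof of Lemma 8.** For each nonempty $I\subseteq[m]$, take a $1/2$-net of the nonnegative unit vectors supported in $I$. By the volume bound, $5^m$ such vectors suffice. Let $\mathcal V$ be the union of these nets.

Given $y$, let $I$ be the support of $y_+$, and choose $v$ in its net within $1/2$ of $y_+/\|y_+\|_2$. Then $v\cdot y=v\cdot y_+\ge\|y_+\|_2/2$. ∎

**Proof of Lemma 9.** We have $0\le V\le1$. So $|M|\le L$ implies $|\Psi|\le L^2+2\lambda L+1\le3\lambda^2$, which gives the range of $h_2$.

Under $P$, the terms $\sigma w_i(Y_i-\rho_i)$ are martingale differences. Hence $\mathbb EM=0$ and $\mathbb EM^2=\mathbb EV\le1/4$, and therefore $\mathbb E\Psi=0$.

Given $Y_{<i}$, the $i$-th term lies in an interval of length $w_i$. Applying Hoeffding's lemma successively gives
$$\mathbb E\exp\Big(\theta M-\frac{\theta^2}8\sum_iw_i^2\Big)\le1\qquad\text{for all real }\theta.$$
Since $\sum_iw_i^2\le1$ always, we obtain $\Pr[|M|>t]\le2e^{-2t^2}$. In particular, $\mathbb Eh_1\le\epsilon^2/2$, and $\mathbb EM^4\le\int_0^\infty8t^3e^{-2t^2}dt=1$.

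The triangle inequality in $L^2$ now gives $(\mathbb E\Psi^2)^{1/2}\le\lambda+2\le3\lambda^2$. Using $\mathbb E\Psi=0$ and Cauchy–Schwarz,
$$|\mathbb Eh_2|=\frac{|\mathbb E[\Psi h_1]|}{3\lambda^2}\le(\mathbb Eh_1)^{1/2}\le\epsilon.\qquad∎$$

## B Omitted Proofs from Section 3

### B.1 The Run Is Good with High Probability

**Proof of Lemma 10.** Give the functions $h_1,h_2$ tolerance $\epsilon$. Give the $3m$ functions $\mathbf 1_{\Pi_k}$ and $\beta_k^\sigma$, which take values in $[0,1]$, tolerance $\epsilon/\sqrt m$.

Suppose that, given the first $s-1$ rounds, $Y^s$ has a fixed law $\widetilde P$. Those rounds determine $g^s$. By the Azuma–Hoeffding inequality, each average in (G2)–(G4), taken coordinatewise in (G4), is within its tolerance of the corresponding average of $\widetilde P$-expectations. The total failure probability is at most
$$8\cdot10^m e^{-n\epsilon^2/2}+6m\,e^{-2n\epsilon^2/m}\le\tau/3.\tag{2}$$

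*Case (a).* The sample $Y^s$ is independent of the earlier rounds, so $\widetilde P=P$. Lemmas 6 and 9 give (G2)–(G4), and (G1) holds by definition.

*Case (b).* Condition on the clean and corrupted data sets. Then $\widetilde P$ is the empirical distribution of the $N$ clean samples. Each draw is corrupted with probability at most $\epsilon$, so (G1) fails with probability at most $e^{-2\epsilon^2n}\le\tau/3$.

It remains to compare $\widetilde P$ with $P$. Every forecaster that the algorithm can use is determined by a sequence of fewer than $n$ points of $\{0,1\}^d$. It therefore belongs to a family of size at most $2^{dn}$ that is fixed before the data are drawn.

Apply Hoeffding's inequality to the clean samples, with a union bound over this family and all bets. All $\widetilde P$-expectations are within tolerance of the $P$-expectations, except with probability
$$2^{dn}\cdot8\cdot10^me^{-N\epsilon^2/2}+6m\,e^{-2N\epsilon^2/m}.$$
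Since $N\ge4dn/\epsilon^2$, this is at most the left side of (2). Adding the two tolerances and using Lemmas 6 and 9 gives (G2)–(G4). ∎

### B.2 The Forecasting Step

**Proof of Proposition 11.** In the last case of Step 1(ii) we have $f_i(0)>0>f_i(1)$, so a root exists. In all three cases $f_i(g_i)(X_i^s-g_i)\le0$. Since $W_s$ is symmetric,
$$\langle W_s,Z_s\rangle=2\sum_{i=1}^df_i(g_i)(X_i^s-g_i)\le0.$$
To allow for rounding, we will use only $\langle W_s,Z_s\rangle\le\gamma/2$.

The vectors $r_0,\dots,r_d$ lie in different blocks and have norm at most one. With $r=\sum_ir_i$, we have $Z_s=rr^\top-\sum_ir_ir_i^\top$. Hence $A_s=Z_s+I$ satisfies $0\preceq A_s\preceq(d+2)I$.

The eigenvalues of $\eta A_s$ thus lie in $[0,\gamma/2]$, so $e^{\eta A_s}\preceq I+\eta(1+\gamma/2)A_s$. Let $\Lambda_s=\operatorname{tr}\exp(\eta\sum_{s'\le s}A_{s'})$. Replacing each $Z_{s'}$ by $A_{s'}$ does not change $W_s$. The Golden–Thompson inequality, $\operatorname{tr}e^{E+F}\le\operatorname{tr}(e^Ee^F)$ for symmetric $E,F$, gives
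$$\Lambda_s/\Lambda_{s-1}\le\langle W_s,e^{\eta A_s}\rangle\le1+\eta(1+\gamma/2)^2\le e^{\eta(1+3\gamma/2)}.$$
Since $\Lambda_0=K$, the top eigenvalue of $\frac1n\sum_sA_s$ is at most $1+3\gamma/2+\ln K/(\eta n)$. The choice of $n$ and the bound $m\ge d$ make the last term at most $\gamma/2$. Thus
$$\frac1n\sum_sZ_s\preceq2\gamma I.$$

Given a bet, let $u=-\lambda\mathbf e_0+\sigma\sum_kv_k\,\mathbf e_k\otimes u_k^\sigma$. By Lemma 7, $\|u\|_2^2\le\lambda^2+H^2\le2\lambda^2H^2$. In round $s$, we have $u\cdot r_0=-\lambda$ and $u\cdot r_i=\sigma w_i(X_i^s-g_i)$. Therefore
$$u^\top Z_su=(R-\lambda)^2-\lambda^2-U=\Phi^s(X^s).$$
The average of these quantities is at most $4\gamma H^2\lambda^2=\epsilon\lambda^2$, which is (1).

Each round computes one $K\times K$ matrix exponential and scans $d$ piecewise linear functions with $J$ pieces. Their slopes are $O(J\sqrt d)$. Computing $W_s$ and the forecasts deterministically to $O(\log(m/\epsilon))$ bits therefore keeps $\langle W_s,Z_s\rangle\le\gamma/2$. The total time is $\mathrm{poly}(n)$. ∎

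### B.3 The Trimming Step

**Proof of Lemma 13.** Since $U\le1$, we have $\Phi=(\lambda-R)^2-\lambda^2-U\ge-2\lambda^2$.

For the second claim, put $z_i=\sigma(g_i-\rho_i)$, $\Delta=\sum_iw_iz_i$ and $\bar\Delta=\sum_iw_i|z_i|$. Then $R=M-\Delta$. When $|M|\le L$,
$$(\lambda-R)^2\ge(\lambda-M)^2+2(\lambda-M)\Delta\ge(\lambda-M)^2+2\lambda\Delta-2L\bar\Delta.$$
Also $(x_i-g_i)^2-(x_i-\rho_i)^2\le2|z_i|$ and $w_i^2\le w_i$, so $U\le V+2\bar\Delta$. Combining these,
$$\Phi\ge\Psi+2\lambda\Delta-2(L+1)\bar\Delta=\Psi+2\lambda(\Delta-\zeta\bar\Delta).\qquad∎$$

**Proof of Proposition 12.** Fix a bet $(\sigma,v)$, and let
$$\mathcal E=\{s: X^s=Y^s\text{ and }|M^s(Y^s)|\le L\}.$$
By (G1) and (G2), at most $T$ rounds lie outside $\mathcal E$. The same conditions and $|h_2|\le1$ give
$$\frac1n\sum_{s\in\mathcal E}\Psi^s(Y^s)=\frac{3\lambda^2}{n}\sum_{s:\,X^s=Y^s}h_2^s(Y^s)\ge-15\epsilon\lambda^2.$$
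By the first part of Lemma 13, the rounds outside $\mathcal E$ contribute at least $-10\epsilon\lambda^2$ to the left side of (1). Applying the second part on $\mathcal E$, we obtain
$$\frac1n\sum_{s\in\mathcal E}\sum_iw_i^s\,\ell\big(\sigma(g_i^s-\rho_i)\big)\le\frac{(1+10+15)\epsilon\lambda^2}{2\lambda}=13\epsilon\lambda.\tag{3}$$
Here and below, the terms of round $s$ are evaluated at $X^s$.

We next separate the overshoot from the defect. The function $\ell$ satisfies $\ell(z+z')\ge\ell(z)+\ell(z')$ and $\ell(-z)\ge-(1+\zeta)z_+$. Moreover, for $z=\sigma(t-p_k)$,
$$\phi_k^\sigma(t)\,\ell(z)\ge(1-\zeta)z_+-2/J.$$
Indeed, for $|z|\ge1/J$ the left side equals $(1-\zeta)z_+$. For $0\le z<1/J$ the left side is nonnegative and the right side is negative. For $-1/J<z<0$ the left side is at least $-2/J$.

Write $g_i-\rho_i=(g_i-p_k)-(\rho_i-p_k)$ with $k=k(i,x)$. The three inequalities give
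$$w_i\,\ell\big(\sigma(g_i-\rho_i)\big)\ge v_k\Big[(1-\zeta)\big(\sigma(g_i-p_k)\big)_+-\frac2J-(1+\zeta)\beta_k^\sigma(x)\Big].\tag{4}$$

For $k=(i,a)$, define the overshoot
$$o_k=\frac1n\sum_{s\in\mathcal E,\ X^s\in\Pi_k}\big(\sigma(g_i^s-p_k)\big)_+.$$
Substitute (4) into (3). The terms $2/J$ total at most $2\sqrt d/J\le2\epsilon$, because $\sum_iv_{k(i,x)}\le\sqrt d$. Since $\beta^\sigma\ge0$ and $X^s=Y^s$ on $\mathcal E$, condition (G4) gives
$$\frac1n\sum_{s\in\mathcal E}v\cdot\beta^\sigma(X^s)\le v\cdot b+2\epsilon.$$
Hence
$$(1-\zeta)\,v\cdot o\le(1+\zeta)(v\cdot b+2\epsilon)+2\epsilon+13\epsilon\lambda.$$
As $\zeta=\xi/3\le1/3$, we have $(1+\zeta)/(1-\zeta)\le1+\xi$. Together with $\lambda\ge6$, this yields
$$v\cdot o\le(1+\xi)\,v\cdot b+21\epsilon\lambda.\tag{5}$$

Finally, consider the nonnegative numbers $(\sigma(t-p_k))_+$, as $t$ runs over the list of entry $k$. The sum $no_k$ omits at most $T$ of them, whereas Step 2 deletes the $T$ largest. Thus
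$$\omega_k\,\sigma(q_k-p_k)=\frac1n\sum_{t\text{ kept}}\sigma(t-p_k)\le o_k,$$
and this also holds when nothing is kept.

By (5), $v\cdot y^\sigma\le21\epsilon\lambda$. The vector $y^\sigma$ does not depend on $v$, although $\mathcal E$ and $o$ do. Lemma 8 therefore gives $\|y_+^\sigma\|_2\le42\epsilon\lambda$. ∎

## C Omitted Proofs from Section 4

**Proof of Proposition 14.** Under $P_0$, let the first bit be $0$ and the others be independent and uniform. Let $P_1$ output the all-ones vector with probability $\epsilon$, and a sample of $P_0$ otherwise. Take $D=P_0$, which is within $\epsilon$ of both.

Fix a coordinate $k\ge2$. Under $P_0$, we have $p_k=1/2$ and $b_k=0$. Under $P_1$, the conditional probability $\rho_k$ is $1$ or $1/2$ according to the first bit, so $p_k=(1+\epsilon)/2$ and $b_k=\epsilon(1-\epsilon)/2$.

For any output $q$, let $\delta^0$ and $\delta^1$ be the smallest admissible remainders for $P_0$ and $P_1$. The triangle inequality gives $\delta_k^0+\delta_k^1\ge(1-\kappa)\epsilon/2$ for all $k\ge2$. Thus one of the two vectors always has norm at least $(1-\kappa)\epsilon\sqrt{d-1}/4$. For one of $P_0,P_1$, this happens with probability at least $1/2$. ∎

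**Proof of Theorem 15.** Split the coordinates into $B$ blocks of equal size. Under $D$, each block is independently *flagged* with probability $\epsilon$. A flagged block is all ones, and an unflagged block is uniform.

Let $P_j$ be $D$ conditioned on block $j$ being unflagged. Then $d_{TV}(D,P_j)\le\epsilon$. Under $P_j$, the entries of block $j$ are sound and have $p_k=1/2$.

Rescale to $\pm1$ coordinates, with samples $x^1,\dots,x^N$. The output becomes $\bar q=2q-\mathbf 1=\sum_s\mu_sx^s$ for a probability vector $\mu$. For a set $\mathcal T$ of $B/2$ blocks, let $\langle x,x'\rangle_{\mathcal T}$ be the average of $x_ix_i'$ over its $d/2$ coordinates.

Call a sample *light* for $\mathcal T$ if less than an $\epsilon/2$-fraction of the blocks of $\mathcal T$ are flagged in it. By the Chernoff bound, this has probability at most $e^{-\epsilon B/16}$. Let $h=\lceil32/\epsilon\rceil$. Since $N\le e^{\epsilon B/32}$, the probability that some $\mathcal T$ has $h$ light samples is at most
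$$2^B\big(Ne^{-\epsilon B/16}\big)^h\le(2/e)^B\le0.05.$$

Now condition on the flags, and put $\theta=\epsilon/200$. The coordinates are independent. The mean of $\langle x^s,\mathbf 1\rangle_{\mathcal T}$ is the flagged fraction of $\mathcal T$, and the mean of $\langle x^s,x^{s'}\rangle_{\mathcal T}$ is nonnegative. By Hoeffding's inequality, none of these quantities falls more than $\theta$ below its mean, except with probability $2^BN^2e^{-d\theta^2/4}\le0.05$.

Assume that neither failure occurs, and fix any $\mathcal T$. There are two cases.

- If the light samples have total weight at most $1/2$, then $\langle\bar q,\mathbf 1\rangle_{\mathcal T}\ge\epsilon/4-\theta\ge\epsilon/100$.
- Otherwise some sample has $\mu_s\ge1/(2h)\ge\epsilon/66$, and $\langle\bar q,x^s\rangle_{\mathcal T}\ge\mu_s-\theta\ge\epsilon/100$.

In either case, Cauchy–Schwarz gives $\langle\bar q,\bar q\rangle_{\mathcal T}\ge(\epsilon/100)^2$. So some block of $\mathcal T$ has $\sum_i\bar q_i^2\ge(\epsilon/100)^2d/B$.

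Every $\mathcal T$ contains such a block, so more than half of all blocks have this property. Averaging over $j$, some fixed block $j$ has it with probability at least $0.45$. Taking $P=P_j$ and using $B=O(\log N/\epsilon)$ completes the proof. ∎
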